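\documentclass[12pt]{amsart}
\usepackage[margin=20mm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand\norm[1]{\left\lVert#1\right\rVert}
\newcommand\abs[1]{\left\lvert#1\right\rvert}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\Efix}{E_{\mathrm{fix}}}
\newcommand{\Efree}{E_{\mathrm{free}}}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\dist}{dist}
\renewcommand{\geq}{\geqslant}
\renewcommand{\leq}{\leqslant}

\begin{document}

\title{Kolmogorov--Arnold against bounded dilations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A Kolmogorov--Arnold superposition can be protected from bounded adversarial translations by stretching its hidden layer.
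We ask what happens under bounded \emph{relative} errors, against which stretching is useless, and we determine the sharp approximation rates.
For $r$-smooth functions of $n$ variables, networks with $L$ hidden layers of width $m$ have optimal error of order $m^{-rL/(n-1)}$ if the ``inner'' functions are fixed, and of order $(m^L\log m)^{-r/(n-1)}$ if they may depend on the target.
When the depth is free, every $C^2$ function other than a sum of univariate functions needs $\Theta(\log(1/\varepsilon))$ neurons for accuracy $\varepsilon$.
The lower bounds allow arbitrary univariate functions. The upper bounds use continuous ones and a single ``outer'' function.
\end{abstract}

\maketitle

\section{History and introduction}

Hilbert's 13th problem asks whether certain functions of three variables can be assembled from functions of two.
Kolmogorov and Arnold \cite{Arnold,Kolmogorov} showed that, for continuous functions, univariate functions and addition already suffice.
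Their representation theorem (KART) describes a network with one hidden layer of $2n+1$ neurons, and Kolmogorov--Arnold Networks (KANs) \cite{KAN} are obtained by stacking such layers.
As long as the univariate functions are unrestricted, KART leaves no room for an approximation theory of these networks: neither extra width nor extra depth can improve on zero error.

Dzhenzher and Freedman \cite{DF} began the study of KART under adversarial distortions of the hidden layer, assuming that the distortion is known to the output layer.
Dzhenzher \cite{D} then treated \emph{unknown} bounded translations, and later random ones \cite{Drandom}.
The defence in \cite{D} is to place the hidden values farther apart than the adversary can move them, so that a stronger adversary is answered by a larger range.

This defence suggests a question that does not appear to have been asked.
\emph{What remains of KART if the perturbation is proportional to the value being perturbed?}
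Errors of this kind are those of the standard model of floating-point summation \cite{Higham}.
We show that an arbitrarily small bound on the relative error changes the picture completely.
No network of fixed size is universal, each additional layer improves the exponent of approximation, and adapting the ``inner'' functions to the target gains exactly one logarithm.
Even the product $x_1x_2=\frac14(x_1+x_2)^2-\frac14(x_1-x_2)^2$ needs an unbounded number of neurons.

We state the results in Section~\ref{s:defs}, prove the upper bounds in Section~\ref{s:upper} and prove the lower bounds in Section~\ref{s:lower}.
Section~\ref{s:discuss} compares them with earlier work, and Section~\ref{s:concl} lists what is left open.

\section{Background and main results}\label{s:defs}

Throughout, $n>1$ is an integer, $[k]:=\{1,\ldots,k\}$, and $\log$ is the binary logarithm.
We write $\norm{\cdot}$ for the sup-norm and $\omega_f$ for the modulus of continuity of $f$ with respect to the max-metric.
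The next two theorems serve only for comparison.

\begin{theorem}[Kolmogorov, Arnold; 1957]\label{t:kart}
There exist continuous $\phi_{j,i}\colon[0,1]\to[0,1]$ such that every continuous $f\colon[0,1]^n\to\R$ has the form
$f(x)=\sum_{i=1}^{2n+1}g_i\bigl(\sum_{j=1}^n\phi_{j,i}(x_j)\bigr)$ with uniformly continuous $g_i\colon\R\to\R$.
\end{theorem}

\begin{theorem}[Dzhenzher; 2026]\label{t:transl}
Given $m>n$, $C>0$ and $0<\gamma<1/m$, there are piecewise linear $\phi_{j,i}\colon[0,1]\to\R$ with the following property.
Every continuous $f$ admits a piecewise linear $g$ such that, for all $x\in[0,1]^n$ and $t\in[-C,C]^m$,
\[
\Bigl|f(x)-\sum_{i=1}^m g\Bigl(\sum_{j=1}^n\phi_{j,i}(x_j)+t_i\Bigr)\Bigr|
\leq\omega_f(\gamma(m-1))+\frac{n}{m-n}\norm f.
\]
\end{theorem}

Fix $0<\delta<1$.
A \emph{network} of depth $L$ and width $m$ consists of ``inner'' functions $\phi^l_{j,i}\colon\R\to\R$ and ``outer'' functions $g_i\colon\R\to\R$.
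Here $l\in[L]$ and $i\in[m]$, while $j\in[n]$ for $l=1$ and $j\in[m]$ for $l>1$.
No regularity is assumed.
An ``adversarial'' \emph{dilation} $t$ is a family of numbers $t^l_{j,i}\in[-\delta,\delta]$.
The values of the neurons and the error on a ``target'' $f$ are
\[
y^0_j:=x_j,\qquad y^l_i:=\sum_j(1+t^l_{j,i})\,\phi^l_{j,i}(y^{l-1}_j),\qquad
\err(f,\phi,g):=\sup_{x\in[0,1]^n,\ t}\Bigl|f(x)-\sum_{i=1}^m g_i(y^L_i)\Bigr|.
\]
Thus the adversary acts before the summation, as in \cite{DF}.
A dilation is \emph{neuronwise} if $t^l_{j,i}$ does not depend on $j$; such a dilation acts after the summation, as in Theorem~\ref{t:transl}.

For $r>0$, put $p:=\lceil r\rceil-1$.
Let $\Fcal^r$ be the set of $f\in C^p([0,1]^n)$ whose derivatives of orders $0,\ldots,p$ are bounded by $1$ and whose derivatives of order $p$ are $(r-p)$-H\"older with constant $1$.
For networks of depth $L$ and width $m$, define
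\[
\Efix(m):=\inf_\phi\,\sup_{f\in\Fcal^r}\,\inf_g\err(f,\phi,g),\qquad
\Efree(m):=\sup_{f\in\Fcal^r}\,\inf_{\phi,g}\err(f,\phi,g).
\]
The first quantity has the order of quantifiers of KART. The second corresponds to KANs, in which all functions are trained.

\begin{theorem}\label{t:main}
Let $L\geq1$ be an integer and let $r>0$. Then for $m\geq2$,
\[
\Efix(m)\asymp m^{-rL/(n-1)}\qquad\text{and}\qquad\Efree(m)\asymp\bigl(m^L\log m\bigr)^{-r/(n-1)},
\]
with constants depending only on $n,L,r,\delta$.
The upper bounds are attained with continuous ``inner'' functions and a single continuous ``outer'' function $g_1=\dots=g_m$.

If only neuronwise dilations are allowed, then both relations still hold for $L=1$, and for every $L$ both quantities are at least a positive constant times $(m\log m)^{-rL/(n-1)}$.
\end{theorem}

The direct counterpart of Theorem~\ref{t:transl} has explicit constants, which do not depend on $L$ or $\delta$.

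\begin{theorem}\label{t:explicit}
Let $L\geq1$, $K\geq2$ and $m\geq3(3K)^{n-1}$ be integers. Then\\
there exist continuous ``inner'' functions $\phi$ of depth $L$ and width $m$ such that\\
for any ``target'' continuous function $f\colon[0,1]^n\to\R$\\
there exists a single continuous ``outer'' function $g$ with
\[
\err(f,\phi,g)\leq3^n\,\omega_f(K^{-L}).
\]
\end{theorem}

The last result concerns individual targets.

\begin{theorem}\label{t:size}
Let $f\in C^2([0,1]^n)$ not be of the form $f_1(x_1)+\dots+f_n(x_n)$.
Then there is $c_f>0$ such that every network of depth $L$ and width $m$ satisfies
\[
\err(f,\phi,g)\geq c_f\,(\delta/32)^{mL},
\]
even if only neuronwise dilations are allowed.
The least number $mL$ of neurons needed for error at most $\varepsilon$ is $\Theta(\log(1/\varepsilon))$ as $\varepsilon\to0$.
\end{theorem}

\section{Proofs of the upper bounds}\label{s:upper}

Put $d:=n-1$. Constants in $O(\cdot)$ may depend on $n,L,r,\delta$.
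We first remove the adversary by passing from sums to minima.
We then construct addresses and cutoffs, and deduce Theorem~\ref{t:explicit}.
Three further lemmas give the upper bounds of Theorem~\ref{t:main}.

\subsection{Min-networks}
A \emph{min-network} has continuous ``inner'' functions $\psi^l_{j,i}$, unperturbed neurons
\[
z^0_j:=x_j,\qquad z^l_i:=\min_j\psi^l_{j,i}(z^{l-1}_j),
\]
and output $\sum_iG_i(z^L_i)$.
An edge can be switched off by making its function a large constant.
Hence min-networks of equal depth can be placed side by side, and their outputs combined linearly.
Superfluous neurons receive $G_i=0$.
We always reserve $n$ neurons in each layer for copies of $x_1,\ldots,x_n$, so that every neuron has access to the input.

\begin{lemma}\label{l:simulate}
Given the ``inner'' functions of a min-network and $\eta>0$, there are continuous ``inner'' functions $\phi$ of the same depth and width with the following property.
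For any $\lambda\geq0$ and any $\lambda$-Lipschitz $G_1,\ldots,G_m$, there is a continuous $g$ such that
$\bigl|\sum_ig(y^L_i)-\sum_iG_i(z^L_i)\bigr|\leq\eta\lambda$ for all $x$ and $t$.
\end{lemma}

\begin{proof}
All neurons have compact ranges, so we may assume that the $\psi^l_{j,i}$ are bounded and uniformly continuous.
After adding constants to the neurons $z^L_i$ and shifting the $G_i$ accordingly, the closed $1$-neighbourhoods $Z_i$ of their ranges are disjoint.
For $\Lambda>0$, put $\tau(y):=-\Lambda^{-1}\ln y$ and
\[
\phi^1_{j,i}:=\exp(-\Lambda\psi^1_{j,i}),\qquad\phi^l_{j,i}:=\exp(-\Lambda\,\psi^l_{j,i}\circ\tau)\quad(l>1).
\]
The values $y^l_i$, $l\geq1$, are bounded below by a positive number. Below that number, redefine $\tau$ to be constant, so that it is continuous on $\R$.

Each $y^l_i$ lies between $1-\delta$ and $2(m+n)$ times its largest undilated summand.
Hence $\tau(y^l_i)$ differs by at most a constant times $1/\Lambda$ from $\min_j\psi^l_{j,i}(\tau(y^{l-1}_j))$, where for $l=1$ the argument is $x_j$.
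By induction on $l$, we have $\tau(y^l_i)\to z^l_i$ as $\Lambda\to\infty$, uniformly in $x$ and $t$.
Choose $\Lambda$ with $\abs{\tau(y^L_i)-z^L_i}\leq\min\{1,\eta/m\}$.
Take $g:=G\circ\tau$, where $G$ is continuous and equals $G_i$ on $Z_i$.
\end{proof}

\subsection{Addresses}
Let $K,K'$ be positive integers and $Q:=K^d$.
Suppose that on each of the axes $j=2,\ldots,n$ we are given disjoint closed \emph{red segments}, labelled by distinct words from
$\{0,\ldots,K-1\}^{L-1}\times\{0,\ldots,K'-1\}$.
Call $x$ \emph{red} if $x_2,\ldots,x_n$ lie in red segments.
For such $x$, let $w_l(x)$ be the $d$-tuple of the $l$-th letters of these segments.
For $l<L$, identify such tuples with the integers $0,\ldots,Q-1$.

A \emph{signal} is a function $v(x)=\min_{j\in[n]}v_j(x_j)$ with continuous $v_j\colon[0,1]\to[0,1]$.
Given a signal, the \emph{addresses} of a red point are
\[
A_l(x):=v(x)+2\sum_{e=1}^{l-1}Q^{e-1}w_e(x),\qquad l\in[L].
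\]
The number $A_l(x)$ determines $v(x)$ and $w_1(x),\ldots,w_{l-1}(x)$.

Let $B\geq2Q^L$.
For a tuple $w$ of $l$-th letters, the \emph{gate} $\Gamma^l_w(x)$ is $\min_{j\geq2}\gamma_j(x_j)$.
Here $\gamma_j\colon[0,1]\to[-1,B]$ is continuous, equals $B$ on the red segments whose $l$-th letter agrees with $w$, and equals $-1$ on the other red segments.
For $l<L$, let $\theta^l_w(z):=z+2Q^{l-1}w$ for $z\geq0$, let $\theta^l_w(z):=B$ for $z\leq-1$, and interpolate linearly.
The \emph{address network} has the neurons
\[
z^1_w:=\min\{v,\Gamma^1_w\},\qquad
z^{l+1}_w:=\min\Bigl\{\min_{w'}\theta^l_{w'}(z^l_{w'}),\ \Gamma^{l+1}_w\Bigr\}.
\]
Apart from the copies of the input, it has $(K')^d$ neurons in the last layer and $K^d$ in each of the others.

\begin{lemma}\label{l:address}
\textup{(a)} At a red point $x$, the neuron $z^l_w$ equals $A_l(x)$ if $w=w_l(x)$, and $-1$ otherwise.

\textup{(b)} If two signals agree at a point, red or not, then so do the corresponding neurons.

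\textup{(c)} Let $v$ depend only on $x_1$, and let $\alpha,\beta_2,\ldots,\beta_n$ be bounded continuous functions.
Then one neuron of layer $L$, fed by the preceding layers, can compute
$\min\{\alpha(A_L(x)),\beta_2(x_2),\ldots,\beta_n(x_n)\}$ at all red points.
\end{lemma}

\begin{proof}
Parts (a) and (b) follow by induction on $l$; for (a), note that $0\leq A_l<B$.
Part (c) is immediate for $L=1$.
For $L>1$, use on the edge from $z^{L-1}_w$ a continuous function equal to $\alpha\circ\theta^{L-1}_w$ on $[0,\infty)$ and to $\sup\alpha$ at $-1$, and apply (a).
\end{proof}

\subsection{Cutoffs and the proof of Theorem~\ref{t:explicit}}
Let $s_1(\xi)$ and $s_2(\xi)$ be the truncations to $[0,1]$ of $8\dist(\xi,\Z+\frac12)-1$ and $8\dist(\xi,\Z)-1$, and let $s_3:=\min\{s_1,s_2\}$.
The functions $s_1,s_3$ vanish outside the segments $[k-\frac38,k+\frac38]$, $k\in\Z$, and $s_2$ vanishes outside the segments $[k+\frac18,k+\frac78]$.
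We call these the segments of \emph{ranks} $1,3$ and $2$, respectively.
If $\xi$ lies in a segment of rank $\rho$, let $k_\rho(\xi)$ be its number $k$; then $\abs{k_\rho(\xi)-\xi}\leq1$.

Put $(\kappa_1,\kappa_2,\kappa_3):=(1,1,-1)$.
At every $\xi$, one of $s_1,s_2$ equals $1$ and the other equals $s_3$.
Therefore, for \emph{any} function $H$ on $[0,1]$,
\begin{equation}\label{eq:cancel}
\sum_{\rho=1}^3\kappa_\rho\,H\bigl(\min\{u,s_\rho(\xi)\}\bigr)=H(u),\qquad u\in[0,1].
\end{equation}
This identity will cancel the contributions of the gaps between red segments.

\begin{proof}[Proof of Theorem~\ref{t:explicit}]
Take $K':=K$ and $N:=K^L$, and write $x=(x_1,x')$.
For $\rho=(\rho_2,\ldots,\rho_n)\in[3]^d$, let the red segments on axis $j$ be the non-empty preimages of the segments of rank $\rho_j$ under $x_j\mapsto(N-1)x_j$.
Their numbers lie in $\{0,\ldots,N-1\}$; label them by their digits in base $K$.
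Build two address networks with the same gates: one, with neurons $z^l_{\rho,w}$, for the signal
\[
v_\rho(x):=\min\Bigl\{\frac{1+x_1}2,\ s_{\rho_2}\bigl((N-1)x_2\bigr),\ldots,s_{\rho_n}\bigl((N-1)x_n\bigr)\Bigr\},
\]
and one, with neurons $\bar z^l_{\rho,w}$, for the zero signal.
With shared copies of the input, the total width is $2\cdot3^dK^d+n\leq m$.

Now take $f$ and put $\omega:=\omega_f(1/N)$.
Since a constant can be added to $g$, we may assume $f(0)=0$, so that $\norm f\leq N\omega$.
Define $F(u,x')$ by linear interpolation in $u\in[0,1]$ from the values
\[
F(0,x'):=0,\qquad F\Bigl(\frac{N+k}{2N},x'\Bigr):=f\Bigl(\frac kN,x'\Bigr),\quad k=0,\ldots,N.
\]
Then $F$ is $2N\omega$-Lipschitz in $u$, and $\abs{F(\frac{1+x_1}2,x')-f(x)}\leq\omega$.
Moving $x'$ by at most $\frac1{N-1}\leq\frac2N$ changes $F$ by at most $2\omega$.

If $k\in\{0,\ldots,N-1\}^d$ has the tuples of digits $w_1,\ldots,w_L$, put
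\[
G_{w_L}\Bigl(u+2\sum_{e=1}^{L-1}Q^{e-1}w_e\Bigr):=F\Bigl(u,\frac{k}{N-1}\Bigr),\qquad u\in[0,1].
\]
Extend each $G_w$ linearly between these unit segments and by constants beyond them.
It is $2N\omega$-Lipschitz, and $G_w(-1)=0$.
Let the output be $\sum_\rho\kappa_{\rho_2}\cdots\kappa_{\rho_n}T_\rho$, where
\[
T_\rho:=\sum_w\bigl(G_w(z^L_{\rho,w})-G_w(\bar z^L_{\rho,w})\bigr).
\]
If $v_\rho(x)>0$, then $x$ is red for $\rho$, and Lemma~\ref{l:address}(a) gives $T_\rho(x)=F(v_\rho(x),\frac k{N-1})$, where $k$ lists the numbers of its red segments.
If $v_\rho(x)=0$, then $T_\rho(x)=0$ by Lemma~\ref{l:address}(b).
In both cases $\abs{T_\rho(x)-F(v_\rho(x),x')}\leq2\omega$.
Applying \eqref{eq:cancel} $d$ times, we get
\[
\sum_\rho\kappa_{\rho_2}\cdots\kappa_{\rho_n}F(v_\rho(x),x')=F\Bigl(\frac{1+x_1}2,x'\Bigr).
\]
So the output is within $(2\cdot3^d+1)\omega$ of $f$.
Lemma~\ref{l:simulate} with $\eta=\frac1{2N}$ adds at most $\omega$, and $2\cdot3^d+2\leq3^n$.
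\end{proof}

\subsection{Tables}
The logarithmic gain comes from the following fact.
For square matrices it goes back to Pudl\'ak and R\"odl \cite{PR}; see also \cite{AY}.

\begin{lemma}\label{l:blocky}
Let $X\geq2$.
A $\{0,1\}$-matrix with $X$ columns and $R\leq X^{nL}$ rows is a sum of $O(X/\log X)$ matrices of the form $(a,b)\mapsto\mathbf 1[\alpha(a)=\beta(b)]$, where $\alpha,\beta$ take non-negative integer values.
\end{lemma}

\begin{proof}
Put $\ell:=\lceil\frac12\log X\rceil$.
Adding zero columns if necessary, split the columns into $U:=\lceil X/\ell\rceil$ groups of size $\ell$.
Let $T(a,c)\in\{0,1\}^\ell$ be the part of row $a$ in group $c\in[U]$.
Choose independent uniform $\xi_c\in\{0,1\}^\ell$, and put $h:=\lceil6U2^{-\ell}+\ell+\log R\rceil$.
For a row $a$ and a word $\pi\in\{0,1\}^\ell$, consider the set
\[
S(a,\pi):=\{c:T(a,c)\oplus\xi_c=\pi\}.
\]
It has at least $h$ elements with probability at most $\binom Uh2^{-\ell h}\leq(3U2^{-\ell}/h)^h\leq2^{-h}$.
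Since $R2^\ell2^{-h}<1$, we can fix the $\xi_c$ so that all these sets have fewer than $h$ elements.

We use one matrix for each pair $(\pi,e)\in\{0,1\}^\ell\times[h]$.
Let $\alpha(a)$ be the $e$-th element of $S(a,\pi)$, or $0$ if there is none.
For a column $b$ in group $c$, let $\beta(b):=c$ if the word $\pi\oplus\xi_c$ has $1$ in the position of $b$, and $\beta(b):=U+1$ otherwise.
Given $a$ and $c$, exactly one pair has $\alpha(a)=c$, and for this pair $\pi\oplus\xi_c=T(a,c)$.
So the matrices have the required sum.
Their number is $2^\ell h\leq6U+2\sqrt X(\ell+\log R+1)=O(X/\log X)$.
\end{proof}

Now suppose that each of the $n$ axes carries at most $N$ disjoint closed red segments, where $N\geq2$.
Their products are the \emph{red solids}.
A \emph{table} is a function $T\colon[0,1]^n\to[-1,1]$ that is constant on each red solid and zero elsewhere.
A min-network \emph{reads} $T$ if $\norm{G_i}\leq1$ for all $i$ and, on the red solids, its output equals $T$ and all partial sums $\sum_{i\leq k}G_i(z^L_i)$ lie in $[-2,2]$.

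\begin{lemma}\label{l:table}
\textup{(a)} Every table is read by a min-network of depth $L$ and width $O(N^{d/L})$ whose ``inner'' functions do not depend on the table.

\textup{(b)} Every $\{0,1\}$-valued table is read by a min-network of depth $L$ and width $O((N^d/\log N)^{1/L})$.

In both cases the ``outer'' functions are $2N$-Lipschitz.
\end{lemma}

\begin{proof}
Take a signal that depends only on $x_1$ and equals $k/N$ on the $k$-th red segment of the first axis.
Whenever $K^{L-1}K'\geq N$, the red segments of the other axes can be labelled.
Then the pair $(A_L,w_L)$ is constant on each red solid and determines it.

(a) Take $K=K'=\lceil N^{1/L}\rceil$.
Put $G_w(-1):=0$ and $G_{w_L(x)}(A_L(x)):=T(x)$ for $x$ in red solids.
These nodes are multiples of $1/N$.
Interpolate linearly, extend by constants and apply Lemma~\ref{l:address}(a); at most one summand is non-zero on each red solid.

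(b) Take $K:=\lceil(N^d/\log N)^{1/(dL)}\rceil$ and $K':=\lceil K(\log N)^{1/d}\rceil$, so that $(K')^L\geq K^{L-1}K'\geq N$.
Keep the first $L-1$ layers of the address network.
Fix the last letters on the axes $3,\ldots,n$.
The corresponding part of $T$ is a matrix with rows indexed by $A_L$ and columns indexed by the last letter on the second axis; missing entries are set to zero.
It has $K'$ columns and at most $NQ^{L-1}\leq(K')^{nL}$ rows, so Lemma~\ref{l:blocky} applies.

Let $G$ be the piecewise linear function equal to $1$ at even integers and $0$ at odd ones. For integers $\alpha,\beta$,
\[
\mathbf 1[\alpha=\beta]=G(\min\{2\alpha+1,2\beta\})-G(\min\{2\alpha-1,2\beta\}).
\]
Include in both minima continuous functions of $x_3,\ldots,x_n$ that are large on the red segments with the fixed last letters and equal $-1$ on the other red segments.
If a letter is wrong, both minima equal $-1$ and contribute nothing.
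By Lemma~\ref{l:address}(c), each minimum takes one neuron of the last layer.
List these neurons pair by pair; the partial sums then lie in $[0,2]$.
Over all choices of the last letters, their number is $O((K')^d/\log K')=O(K^d)$.
\end{proof}

The next lemma multiplies a table by a bump function at a cost polynomial in the number of correct digits.

\begin{lemma}\label{l:bump}
Let a min-network of width $W$ read $T$.
Let $b(x)=\prod_jb_j(x_j)$, where each $b_j\colon[0,1]\to[0,1]$ is continuous and vanishes outside the red segments of axis $j$.
Then for every integer $q\geq1$, there is a min-network of the same depth and of width $O(q^nW)$ whose output is within $O(2^{-q})$ of $bT$ on the whole cube.
Its ``inner'' functions and a Lipschitz bound for its ``outer'' functions depend only on $b$, $q$ and the same data of the original network.
\end{lemma}

\begin{proof}
By increasing affine changes of the last layer, we may assume that $z^L_i$ takes values in $[\frac{i-1/2}W,\frac iW]$.
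Redefine $G_i$ to be zero on $(-\infty,\frac{i-1}W]$ and linear on $[\frac{i-1}W,\frac{i-1/2}W]$.
Put
\[
H_x(u):=\sum_{i=1}^WG_i\bigl(\min\{z^L_i(x),u\}\bigr),\qquad u\in[0,1].
\]
Then $H_x(0)=0$ for all $x$.
For $u\in[\frac{k-1}W,\frac kW]$, the summands with $i<k$ equal $G_i(z^L_i(x))$ and those with $i>k$ vanish.
Hence $\norm{H_x}\leq3$ and $H_x(1)=T(x)$ on the red solids.

For $\rho\in[3]$, $e\in\{0,\ldots,q\}$ and $\xi\in[0,1]$, let $\chi_{\rho,e}(\xi)$ be $s_\rho(2^q\xi)$ times the coefficient of $2^e$ in the binary expansion of $k_\rho(2^q\xi)$.
Where $k_\rho$ is undefined, $s_\rho$ vanishes, and we read $k_\rho$ as zero.
The functions $\chi_{\rho,e}$ are continuous.
On bounded functions $H\colon[0,1]\to\R$ with $H(0)=0$, define the operator
\[
(U_\xi H)(u):=\sum_{\rho,e}\kappa_\rho2^{e-q}H\bigl(\min\{u,\chi_{\rho,e}(\xi)\}\bigr)
=\sum_\rho\kappa_\rho\frac{k_\rho(2^q\xi)}{2^q}H\bigl(\min\{u,s_\rho(2^q\xi)\}\bigr).
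\]
We have $U_0=0$, and \eqref{eq:cancel} gives $\norm{U_\xi H-\xi H}\leq3\cdot2^{-q}\norm H$.

Take $(U_{b_1(x_1)}\cdots U_{b_n(x_n)}H_x)(1)$ as the new output.
It is a linear combination, with fixed coefficients, of $(3q+3)^nW$ terms
\[
G_i\bigl(\min\{z^L_i(x),\chi_{\rho_1,e_1}(b_1(x_1)),\ldots,\chi_{\rho_n,e_n}(b_n(x_n))\}\bigr).
\]
Since $z^L_i$ is itself a minimum, each term needs just one neuron of layer $L$.
Outside the red solids, some $b_j(x_j)$ is zero, and so is the output.
On the red solids, the output differs from $b(x)T(x)$ by at most $3\bigl((1+3\cdot2^{-q})^n-1\bigr)=O(2^{-q})$.
\end{proof}

\subsection{The upper bounds of Theorem~\ref{t:main}}
We begin with a standard dyadic decomposition of $f\in\Fcal^r$.
For $\nu\geq0$ and $k\in\{0,\ldots,2^\nu\}^n$, let $h_{\nu,k}(x):=\prod_j\max\{0,1-\abs{2^\nu x_j-k_j}\}$.
For each $\nu$, these functions form a partition of unity on the cube.
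Let $P_{\nu,k}$ be the Taylor polynomial of $f$ of degree $p$ at $2^{-\nu}k$.
Put $f_\nu:=\sum_kh_{\nu,k}P_{\nu,k}$ and $f_{-1}:=0$.
By Taylor's formula, $\norm{f-f_\nu}=O(2^{-\nu r})$.
Since $h_{\nu-1,k'}=\sum_kh_{\nu-1,k'}(2^{-\nu}k)h_{\nu,k}$, we have
\[
f_\nu-f_{\nu-1}=\sum_kh_{\nu,k}R_{\nu,k},\qquad
R_{\nu,k}:=P_{\nu,k}-\sum_{k'}h_{\nu-1,k'}(2^{-\nu}k)P_{\nu-1,k'},
\]
where the last sum is absent for $\nu=0$.
The polynomial $R_{\nu,k}$ is $O(2^{-\nu r})$ on the support of $h_{\nu,k}$ in the cube, again by Taylor's formula.
Expand it in monomials in the variables $(2^\nu x_j-k_j+1)/2$, which lie in $[0,1]$ on this support.
By the equivalence of norms on polynomials of degree at most $p$, the coefficients are $O(2^{-\nu r})$.

Group the terms by the monomial and by the residue of $k$ modulo $3$.
Within a group the supports are disjoint, and we take them as red solids.
Thus $f_\nu-f_{\nu-1}$ is a sum of $O(1)$ functions $C2^{-\nu r}bT$.
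Here $T$ is a table with $N=2^{\nu+1}$, the function $b$ is as in Lemma~\ref{l:bump}, and only $T$ depends on $f$.

Fix $J\geq0$ and put $q_\nu:=\lceil(r+1)(J-\nu)\rceil+1$ for $0\leq\nu\leq J$.
Approximate each product $bT$ of level $\nu$ using Lemmas~\ref{l:table}(a) and~\ref{l:bump} with $q=q_\nu$, and place the networks side by side.
The error and the width are, respectively,
\[
O\Bigl(2^{-Jr}+\sum_{\nu\leq J}2^{-\nu r-q_\nu}\Bigr)=O(2^{-Jr})
\qquad\text{and}\qquad
O\Bigl(\sum_{\nu\leq J}q_\nu^n2^{\nu d/L}\Bigr)=O(2^{Jd/L}).
\]
The ``inner'' functions and the Lipschitz bound for the ``outer'' ones are independent of $f$.
So Lemma~\ref{l:simulate} with a small $\eta$ gives $\Efix(m)=O(2^{-Jr})$ whenever this width is at most $m$.
For large $m$ we may take $2^{Jd}\asymp m^L$.

For $\Efree$, first replace each table of level $\nu$, up to an error $2^{-q_\nu}$, by $\sum_{e=1}^{q_\nu}2^{-e}(T_e^+-T_e^-)$ with $\{0,1\}$-valued tables $T_e^\pm$.
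Then argue in the same way with Lemma~\ref{l:table}(b).
The error is still $O(2^{-Jr})$.
Since $\frac{J+1}{\nu+1}\leq J-\nu+1$, the width is
\[
O\Bigl(\sum_{\nu\leq J}q_\nu^{n+1}\Bigl(\frac{2^{\nu d}}{\nu+1}\Bigr)^{1/L}\Bigr)
=O\Bigl(\Bigl(\frac{2^{Jd}}{J+1}\Bigr)^{1/L}\Bigr).
\]
For large $m$ we may now take $2^{Jd}\asymp m^L\log m$.
In both cases, bounded $m$ are covered by $g=0$.\qed

\section{Proofs of the lower bounds}\label{s:lower}

The error is a supremum over both $x$ and $t$, so the adversary may choose $t$ depending on $x$.

\subsection{The lower bounds of Theorem~\ref{t:main}}
Consider the grid $\Omega:=\{\frac1N,\frac2N,\ldots,1\}^n$ with $M:=N^n$ points.
A sum of disjoint rescaled copies of a smooth bump shows that, for some $c=c(n,r)>0$, every function $\Omega\to\{\pm cN^{-r}\}$ extends to a member of $\Fcal^r$.
So it suffices to find a vector of signs on $\Omega$ that the perturbed output cannot reproduce.
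We use the standard fact that $h$ linear forms in $D$ real variables produce at most $(2h+1)^D$ vectors of signs $-,0,+$.

The following lemma says that, under dilations, the numbers of values on the incoming edges of a neuron are essentially added, whereas an exact sum can multiply them.

\begin{lemma}\label{l:collapse}
Fix $k$ partitions of $\Omega$ with $D$ classes in total.
Let a neuron have undilated summands $a_1,\ldots,a_k\colon\Omega\to\R$, where $a_j$ is constant on the classes of the $j$-th partition.
Then the adversary can make the neuron constant on the classes of a partition with at most $9D/\delta$ classes.
With neuronwise dilations, the same holds with $49D\log(2k)/\delta$ classes.
In either case, at most $(5M^2)^{2D}$ different partitions arise as the $a_j$ vary.
\end{lemma}

\begin{proof}
Put $a:=\sum_ja_j$.
Put $\sigma:=\sum_j\abs{a_j}$ in the general case and $\sigma:=\abs a$ in the neuronwise case.
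The values available to the adversary at $x$ form the segment
\[
I(x):=[a(x)-\delta\sigma(x),\ a(x)+\delta\sigma(x)].
\]
Say that $x$ has \emph{scale} $e\in\Z$ if $2^e\leq\sigma(x)<2^{e+1}$.
Take $q$ points with distinct scales of the same parity, in increasing order of scale.
The value of $\sigma$ at each of them exceeds the sum of its values at the preceding ones.

In the general case, each of these points must therefore lie in one of the $D$ classes that contains no preceding point.
So $q\leq D$, and at most $2D$ scales occur.

In the neuronwise case, the sums of $a$ over the $2^q$ subsets of these points are distinct.
Each sum is determined by the numbers of times that the $D$ classes are used, and these numbers total at most $qk$.
Hence $2^q\leq\binom{qk+D}D\leq(3(qk/D+1))^D$.
For $u:=q/D$ this gives $2^u\leq3k(u+1)$.
If $u\geq6$, then $u+1\leq2^{u/2}$, and so $u\leq2\log(3k)$.
In any case $q\leq6D\log(2k)$, and at most $12D\log(2k)$ scales occur.

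If $x$ has scale $e$, then $I(x)$ contains a multiple of $\delta2^{e+1}$ nearest to $a(x)$.
Since $\abs{a(x)}<2^{e+1}$, there are at most $2/\delta+2\leq4/\delta$ such multiples for each scale.
Adding the point $0$, we get a set $Y$ that meets every $I(x)$ and whose size is within the claimed bound.

Construct the partition greedily.
Among the remaining segments $I(x)$, select one with the smallest right endpoint.
All remaining $x$ whose segments contain this endpoint form a class and receive it as their value.
Remove them and repeat.
The selected segments are disjoint, so there are at most $\abs Y$ classes.

This partition is determined by the order, with ties, of the $2M$ endpoints.
In the general case these are fixed linear forms in $2D$ variables, namely the values of the $a_j$ on their classes and the absolute values of those.
In the neuronwise case they are the linear forms $(1\pm\delta)a(x)$.
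Applying the bound on sign vectors to the at most $2M^2$ differences proves the last claim.
\end{proof}

Partition $\Omega$ by the value of each $x_j$, and apply Lemma~\ref{l:collapse} layer by layer.
Each neuron of layer $l$ gets a partition with $O(Nm^{l-1})$ classes, or $O(N(m\log m)^{l-1})$ classes in the neuronwise case.
Put
\[
\mu:=m^L\quad\text{in the general case},\qquad\mu:=m^L(\log m)^{L-1}\quad\text{in the neuronwise case}.
\]
Whatever the ``outer'' functions are, the perturbed output on $\Omega$ lies in the span $V\subset\R^\Omega$ of the indicators of the classes in the last layer.
This space depends only on $\phi$, and $\dim V=O(N\mu)$.

For $\Efix$, take $N:=\lceil C\mu^{1/d}\rceil$ with $C$ so large that $\dim V<N^n$.
Choose a non-zero vector orthogonal to $V$, and a target whose signs agree with those of this vector wherever it is non-zero.
No element of $V$ has the signs of this target, since it would have a positive scalar product with the vector.
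Hence $\Efix(m)\geq cN^{-r}$, which is of order $\mu^{-r/d}$.

For $\Efree$, note that the numbers $D$ in all applications of the lemma sum to $O(N\mu)$.
So, as $\phi$ varies, at most $(5M^2)^{O(N\mu)}$ spaces $V$ arise.
Each of them produces at most $(2M+1)^{O(N\mu)}$ sign vectors.
In total there are at most $2^{O(N\mu\log N)}$ sign vectors.
This is less than $2^{N^n}$ for $N:=\lceil C(\mu\log m)^{1/d}\rceil$ with $C$ large, because $\log N=O(\log C+\log m)$.
Hence $\Efree(m)\geq cN^{-r}$, which is of order $(\mu\log m)^{-r/d}$.

Substituting the two values of $\mu$, which coincide for $L=1$, gives all the lower bounds.
The upper bounds remain valid for the weaker neuronwise adversary, so Theorem~\ref{t:main} is proved.\qed

\subsection{Proof of Theorem~\ref{t:size}}

\begin{lemma}\label{l:rectangle}
Let $a$ and $b$ be real functions on non-empty finite sets $A$ and $B$.
There are $A'\subset A$ and $B'\subset B$ with $\abs{A'}\abs{B'}\geq\frac\delta{32}\abs A\abs B$, and numbers $t(\xi,\zeta)\in[-\delta,\delta]$, such that
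$(1+t(\xi,\zeta))(a(\xi)+b(\zeta))$ depends on only one of the two variables on $A'\times B'$.
\end{lemma}

\begin{proof}
Given a function on $A$ and a function on $B$, compare their medians.
This lets us keep at least half of each set so that some number separates, non-strictly, the remaining values of one function from those of the other.

Apply this to $a$ and $-b$.
On the resulting rectangle, $a(\xi)+b(\zeta)=\pm(\alpha(\xi)+\beta(\zeta))$ with a fixed sign and $\alpha,\beta\geq0$.
Apply it again to $\alpha$ and $\beta$.
By symmetry, we may now assume $\alpha\geq\tau\geq\beta\geq0$ for some $\tau$.
Cover $[0,\tau]$ by at most $2/\delta$ subsegments of length at most $\delta\tau$.
Keep those $\zeta$ for which $\beta(\zeta)$ lies in the most popular one, and let $\beta_0$ be its left endpoint.
Then $(1-\delta)(\alpha+\beta)\leq\alpha+\beta_0\leq\alpha+\beta$, so the sum can be dilated to $\pm(\alpha(\xi)+\beta_0)$.
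We have kept a proportion at least $\frac14\cdot\frac14\cdot\frac\delta2$ of the rectangle.
\end{proof}

Since $f$ is not a sum of univariate functions, one of its mixed second derivatives is not identically zero.
Freeze the other variables so that, on a square of some side $\ell>0$, this derivative has constant sign and absolute value at least some $\kappa>0$.
Take a uniform $N\times N$ grid in this square, with $N$ large.

Process the $mL$ neurons in order of their layers.
We maintain a subrectangle of the grid, and dilations on it, for which every processed neuron depends on just one of the two variables.
The undilated sum at the next neuron then has the form $a(\xi)+b(\zeta)$, and Lemma~\ref{l:rectangle} continues the process.
We end with a rectangle $A\times B$ of at least $(\delta/32)^{mL}N^2$ points, on which the output is a sum of two univariate functions.

For large $N$, both $A$ and $B$ have at least two points, so their diameters are at least $\ell\abs A/(2N)$ and $\ell\abs B/(2N)$.
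The alternating sum over the four extreme corners is zero for the output.
For $f$, its absolute value is at least $\frac14\kappa\ell^2(\delta/32)^{mL}$.
This proves the inequality with $c_f=\kappa\ell^2/16$, and hence the lower bound on $mL$.
Since $f$ is Lipschitz, Theorem~\ref{t:explicit} with $K=2$ gives the matching upper bound.\qed

\section{Discussion of the results}\label{s:discuss}

Linear growth of the perturbation is exactly the point at which KART breaks down.
Suppose that the adversary may move a hidden sum $y$ by at most $\sigma(\abs y)$, where $\sigma\geq0$ is non-decreasing.
Then networks of some fixed size approximate all of $\Fcal^r$ to every accuracy if and only if $\inf_{y>0}\sigma(y)/y=0$.
Indeed, if the infimum is positive, then the adversary has neuronwise dilations at its disposal, and Theorem~\ref{t:main} applies.
If it is zero, apply Theorem~\ref{t:kart} to a finite $\varepsilon$-net of $\Fcal^r$, and rescale the hidden sums from $[0,n]$ to $[0,y]$.
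In the original units, the perturbation is at most $n\sigma(y)/y$.
For a suitable $y$, uniform continuity of the finitely many ``outer'' functions then gives error at most $2\varepsilon$.
Bounded translations fall under this second case.

For $L=1$, the rate $m^{-r/(n-1)}$ is the one found by Maiorov \cite{Maiorov} for $L_2$-approximation of Sobolev classes by $m$ ridge functions.
So, in terms of the exponent, dilations leave arbitrary ``inner'' functions with the rate that linear ones have in exact arithmetic.
Lower bounds for deep KANs were recently proved in \cite{Ni}, for splines and in terms of the number of spline coefficients.
Our bounds count neurons, and each edge may carry any function at all.

Several tools are borrowed.
The red segments and their ranks come from the classical proofs of KART, in the terminology of \cite{DF,D}.
In Theorem~\ref{t:transl}, the summands that fall into gaps are bounded by their size, which causes the term $\frac n{m-n}\norm f$; here they are cancelled by \eqref{eq:cancel}.
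The substitution in Lemma~\ref{l:simulate} is Maslov dequantisation \cite{Litvinov}.
The neuronwise count of scales in Lemma~\ref{l:collapse} is a variant of Goemans' lemma on geometrically decreasing subset sums; see \cite{Radzik}.
Counting sign vectors is a classical route to lower bounds in approximation theory \cite{Warren}, and passing to large rectangles is a standard method of communication complexity \cite{KN}.

The analogy with floating-point arithmetic has limits.
Our constructions use a very large range of exponents, and, as in \cite{D}, the final sum of the ``outer'' values is exact.
The lower bounds concern the worst errors allowed by the model, rather than a particular rounding rule.

\section{Conclusion and further research}\label{s:concl}

Under bounded dilations, Kolmogorov--Arnold networks have a sharp approximation theory without any smoothness assumption on their univariate functions.
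For accuracy $\varepsilon$ on $\Fcal^r$ with fixed ``inner'' functions, the optimal width is of order $\varepsilon^{-(n-1)/(rL)}$.
The proof explains this exponent: one variable is carried at no cost, and the digits of the other $n-1$ variables are shared among the $L$ layers.

Two questions are not settled here.
For neuronwise dilations and $L\geq2$, we have determined the exponent but not the power of the logarithm.
This adversary permits exact cancellation inside a neuron, which our constructions do not exploit.
We have also kept $\delta$ fixed, and it would be interesting to know the sharp order of the error when $\delta\to0$ and $m\to\infty$ together.

\end{document}
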